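# Regularized Regression Beyond the Squared Error: Worst-Case Optimal Error Tails under Exponential β-mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distribution of the pointwise error in nonparametric regression. The responses are bounded, and the regression function belongs to a space whose balls have empirical $L^2$ entropy $O(u^{-2\alpha})$ at radius $u$, for some $\alpha>0$. The data are exponentially β-mixing with a known time constant $\tau$, and the covariate distribution is arbitrary. We construct a regularized estimate whose error exceeds $t$ on a set of measure $O(\omega\log^2(e/\omega))$, simultaneously for all $t\le1$ with $\omega=\tau/(nt^{2+2\alpha})\le1$. For independent data one logarithm suffices. Both bounds are optimal, logarithms included, in the worst case over function spaces with this entropy. They determine the worst-case minimax rate in every $L^q$ norm with $q<\infty$. The $L^2$ rate persists exactly when $q<2+2\alpha$, and from that exponent on, exponential mixing is strictly more costly than independence. Regularized least squares can miss these rates by a power of $n$ for every deterministic choice of its coefficient. The main tools are a covering bound for sparse vectors and a relative deviation inequality for level sets.

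*Keywords:* Nonparametric Regression, Dependent Stochastic Processes, Metric Entropy, Minimax Rate

## 1. Introduction

The goal of this work is to find how large the error of a regression estimate can be, and on how large a set, when only a metric entropy bound is available. Such bounds are normally used to control the mean squared error. Farahmand and Szepesvári [1], for example, consider spaces whose balls have entropy $O(u^{-2\alpha})$ with $\alpha<1$. They show that regularized least squares has squared error $O(n^{-1/(1+\alpha)}\log^3n)$ on exponentially β-mixing data. However, an estimate fitted to one trajectory of a system is often used in states that the trajectory seldom visits, and analyses of approximate dynamic programming are formulated in general $L^q$ norms [2]. A mean square bound says little about rare, large errors.

For the squared error the theory is well developed. Rakhlin et al. [3] obtain the rate $n^{-1/(1+\alpha)}$ for every $\alpha>0$ from independent data. Barrera and Gobet [4], Ziemann et al. [5], and Deb and Mukherjee [6] extend and sharpen the analysis under mixing. Other norms are understood for particular spaces. For Sobolev and Besov balls with a regular design, the $L^q$ rate changes at a critical exponent, and linear estimates can be suboptimal [7, 8]. Those arguments use the structure of both the space and the design.

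For general classes, the probability of an error larger than $t$ is the learning criterion of Kearns and Schapire [9]. They and Alon et al. [10] bound it through the squared loss, and Simon [11] gives lower bounds in terms of a dimension at scale $t$. The closest result we know is due to Amortila et al. [12], who treat independent data and finite classes that approximate the regression function uniformly. Applied to a supremum-norm $t$-cover of size $M$, their estimate errs by more than a multiple of $t$ on a set of measure $O(\log M/(nt^2))$. Many classes of small empirical entropy, such as balls of functions of bounded variation, have no finite supremum-norm covers. The bounds of [10, 13] on *empirical* supremum-norm covers introduce powers of $\log n$, even at levels where we show that none is needed.

We now state the results. Let $(X_i,Y_i)$ be stationary with $|Y_i|\le1$, covariate law $\mu$, and regression function $m$. Suppose that $m$ lies in the unit ball of the function space and that the mixing coefficients satisfy $\beta_k\le e^{1-k/\tau}$. Put $\bar n=n/\tau$ and $\omega(t)=1/(\bar nt^{2+2\alpha})$. Chebyshev's inequality turns the optimal squared error into the tail bound $\omega(t)^{1/(1+\alpha)}$. We show that a single estimate $\hat m_n$ achieves, with high probability,

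$$
\mu\{|\hat m_n-m|>t\}\le c\,\omega(t)\log^{\ell}\frac{e}{\omega(t)}\qquad\text{for all }t\le1\text{ with }\omega(t)\le1 .
\tag{1}
$$

Here $\ell=2$ under exponential mixing, and $\ell=\tau=1$ for independent data (Theorem 5). For each $\alpha$ there is a function space on which (1) cannot be improved (Theorem 8). The minimax value of $\mathbb E\|\hat m_n-m\|_{L^q(\mu)}^q$, in the worst case over function spaces, therefore has the following order (Corollary 9).

| | $q<2+2\alpha$ | $q=2+2\alpha$ | $q>2+2\alpha$ |
|---|---|---|---|
| Independent data | $n^{-q/(2+2\alpha)}$ | $(\log^2n)/n$ | $(\log n)/n$ |
| Exponential mixing | $\bar n^{-q/(2+2\alpha)}$ | $(\log^3\bar n)/\bar n$ | $(\log^2\bar n)/\bar n$ |

Farahmand and Szepesvári ask how the error should depend on the speed of mixing. For the worst-case minimax risk, the table answers this in each of these norms. Below the critical exponent, dependence only replaces $n$ by $n/\tau$. From that exponent on it costs one more logarithm, even when $\tau=1$.

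The estimate makes the penalty as small as possible subject to a family of tests on the residuals. This form of regularization goes back to Nemirovski [7], and tests on sets where two candidates disagree appear in [14] and [12]. The new step is to examine a difference of two candidates at the level $t$ where its tail is largest relative to the target bound. At that level the neighboring level sets have comparable measure, say $p$. A covering bound for sparse vectors then controls the number of tests by the entropy at scale $t$, whereas an $L^2$ argument needs the much finer scale $t\sqrt p$. The estimate uses the entropy bound and $\tau$, but not the penalty of $m$. We make no claim about its computational cost.

## 2. Definitions

We write $\operatorname{Log}x=1+(0\vee\log x)$ and $\nu f=\int f\,d\nu$. The letter $c$ denotes positive constants that may change from line to line. The symbols $\lesssim$ and $\asymp$ hide such constants.

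### 2.1. Mixing Processes

Let $(Z_i)_{i\ge1}$ be a stationary process with values in a Polish space.

**Definition 1 (β-mixing).** The coefficient $\beta_k$ is the supremum over $l$ of the total variation distance between the joint law of $(Z_i)_{i\le l}$ and $(Z_i)_{i\ge l+k}$ and the product of their laws.

The effect of dependence on a set of measure $p>0$ is described by the nonincreasing function

$$
v(p)=1+\sum_{k\ge1}\min\{1,\beta_k/p\}.
$$

Indeed, let $\xi_i=\xi(Z_i)$ be centered, with $|\xi_i|\le2$ and $\mathbb P\{\xi_i\ne0\}\le c_0p$ for some $c_0\ge1$. Then $|\mathbb E\xi_1\xi_{1+k}|\le\min\{4c_0p,8\beta_k\}$, and so

$$
\operatorname{Var}(\xi_1+\dots+\xi_a)\le16c_0\,a\,p\,v(p).
\tag{2}
$$

### 2.2. Independent Blocks

Given an integer block length $a\le n/4$, let $N=\lfloor n/(4a)\rfloor$, so that $Na\ge n/8$. We use the blocks

$$
H_b=\{2(b-1)a+1,\dots,(2b-1)a\},\qquad b=1,\dots,2N.
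$$

The first $N$ are the *pilot blocks* and the last $N$ are the *test blocks*.

**Lemma 1** (Yu [15, Lemma 4.1]). *If the vectors $(Z_i)_{i\in H_b}$, $b\le2N$, are replaced by independent vectors with the same individual laws, the probability of any event determined by them changes by at most $(2N-1)\beta_a\le n\beta_a/a$.*

### 2.3. Function Spaces

Let $\mathcal G$ be a class of real functions on a common domain. We write $\mathcal N_2(u,\mathcal G,x_{1:k})$ for the least number of closed balls of radius $u$, with arbitrary centers, that cover $\mathcal G$ in the seminorm $(k^{-1}\sum_if(x_i)^2)^{1/2}$. The *uniform entropy* of $\mathcal G$ is

$$
D(u,\mathcal G)=\sup_{k,\,x_{1:k}}\log\mathcal N_2(u,\mathcal G,x_{1:k}).
$$

We work with the levels $t_j=2^{-j}$, $j\ge0$. Given positive numbers $\varepsilon_j\to\infty$ and a finite measure $\nu$, define

$$
[h]_\nu=\max_{j\ge0}\frac{\nu\{|h|>t_j\}}{\varepsilon_j}.
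$$

Finally, let $\varphi_j$ be the odd function that is $0$ on $[0,t_{j+1}]$, is $1$ on $[t_j,\infty)$, and is linear in between. It is $(2/t_j)$-Lipschitz, and

$$
\mathbf 1\{|h|>t_j\}\le|\varphi_j(h)|\le\mathbf 1\{|h|>t_{j+1}\}.
\tag{3}
$$

## 3. Relative Deviation Inequality for Level Sets

In this section we observe $N$ i.i.d. blocks, each consisting of $a$ points with law $\mu$. The dependence within a block is arbitrary, and $\hat\mu$ is the empirical measure of the $Na$ points. We show that $[h]_\mu$ and $[h]_{\hat\mu}$ are comparable, uniformly in $h$ (Theorem 4). Two lemmas come first.

For binary vectors the first lemma follows from Haussler's packing theorem [16]. The point here is that real vectors need the entropy at just one scale, which does not shrink with $s/M$. The proof uses correlated sampling (see, e.g., [17]).

**Lemma 2 (Covering Number of Sparse Vectors).** *Let $0<\eta<1$ and $1\le s\le M$. Suppose that each vector of $V\subset[-1,1]^M$ has at most $s$ nonzero coordinates, and let $d\ge1\vee D(\eta/64,V)$. Then some $W\subset V$ covers $V$ in $\ell^1$ with radius $\eta s$ and satisfies*

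$$
\log|W|\le c(\eta)\,d\operatorname{Log}(M/s).
$$

*Proof.* We may replace $s$ by its integer part. Let $W$ be a maximal subset of $V$ whose pairwise $\ell^1$ distances exceed $\eta s$. It is finite, and it is a cover.

For each $w\in W$, choose a set $S_w$ of exactly $s$ coordinates that contains the support of $w$. Put $k=\lceil2^{13}(d+4)/\eta^2\rceil$. Draw a single sequence $I_1,I_2,\dots$ of independent uniform elements of $\{1,\dots,M\}$, and let $T_w$ be the set of the first $k$ times $i$ at which $I_i\in S_w$. The points $(I_i)_{i\in T_w}$ are independent and uniform on $S_w$.

Call $w$ *good* if $\max T_w\le4kM/s$ and, for all $w'\in W$,

$$
\frac1s\sum_{x\in S_w}|w(x)-w'(x)|\le\frac1k\sum_{i\in T_w}|w(I_i)-w'(I_i)|+\frac\eta4 .
$$

The first requirement fails with probability at most $1/4$, by Markov's inequality. The second fails with probability at most $8\exp(d-k\eta^2/2^{13})\le1/4$, by Lemma 11 in the appendix. We can thus fix a sequence for which at least half of $W$ is good.

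Encode a good $w$ by the set $T_w$ and the integers $\lfloor4w(I_i)/\eta\rfloor$, $i\in T_w$. Suppose that two good vectors $w,w'$ have the same code. Then the sum of $|w-w'|$ is at most $\eta s/2$ over each of $S_w$ and $S_{w'}$. Both vectors vanish outside these two sets, so $\|w-w'\|_1\le\eta s$, which forces $w=w'$. Counting the codes gives $|W|\le2(4eM/s)^k(10/\eta)^k$. □

**Lemma 3 (Deviations of Sparse Functions).** *Let $\Psi$ be a countable class of measurable $[0,1]$-valued functions. Let $\eta,\delta\in(0,1)$, $p>0$, and $d\ge1\vee D(\eta/1280,\Psi)$. There is a constant $c(\eta)$ such that, if*

$$
Np\ge c(\eta)\big(d\operatorname{Log}(1/p)+\log(1/\delta)\big),
$$

*then with probability at least $1-\delta$, every $\psi\in\Psi$ with $(\mu+\hat\mu)\{\psi\ne0\}\le p$ satisfies $|\mu\psi-\hat\mu\psi|\le\eta p$.*

*Proof.* Let $\hat\mu'$ be the empirical measure of an independent copy of the blocks. On the event that the conclusion fails, select a violating $\psi$. Given the original blocks, $\hat\mu'\psi$ has variance at most $p/N$. We may assume that $Np\ge16/\eta^2$. Then the inequalities of Markov and Chebyshev show that

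$$
\hat\mu'\{\psi\ne0\}\le4p\quad\text{and}\quad|\hat\mu'\psi-\mu\psi|\le\eta p/2
$$

with conditional probability at least $1/2$. Put $s=\min\{5Nap,2Na\}$. The failure probability is at most twice the probability that some $\psi$ is nonzero on at most $s$ of the $2Na$ points and has $|\hat\mu\psi-\hat\mu'\psi|>\eta p/2$.

Exchange each block with its copy according to independent random signs $\sigma_b$, which preserves the joint law. Condition on the $2Na$ points, and let $V$ be the set of restrictions of functions in $\Psi$ that have at most $s$ nonzero coordinates. For $w\in V$, let $\Delta_b(w)\in[-1,1]$ be its average over block $b$ minus its average over the copy. The event in question becomes

$$
\sup_{w\in V}\Big|\sum_{b=1}^N\sigma_b\Delta_b(w)\Big|>\frac{\eta Np}2 .
$$

Apply Lemma 2 with $\eta/20$. Passing to the nearest element of the cover changes the sum by at most $\eta Np/4$. Each element of the cover has $\sum_b\Delta_b^2\le\sum_b|\Delta_b|\le5Np$. By Hoeffding's inequality, the failure probability is at most

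$$
4\exp\big(c(\eta)\,d\operatorname{Log}(1/p)-\eta^2Np/160\big),
$$

which proves the lemma. □

**Theorem 4 (Relative Deviation Inequality for Level Sets).** *Let $\mathcal H$ be a countable class of measurable functions with $0\in\mathcal H$ and $D(u,\mathcal H)\le Au^{-2\alpha}$ for all $u>0$, where $A\ge1$ and $\alpha>0$. Let $\Lambda\ge1$ and $\eta,\delta\in(0,1)$. There is $K=K(\alpha,\Lambda,\eta)$ with the following property. Suppose that for all $j\ge0$,*

$$
\varepsilon_{j+1}\le\Lambda\varepsilon_j,\qquad N\varepsilon_j\ge K\big(At_j^{-2\alpha}\operatorname{Log}(1/\varepsilon_j)+\log(1/\delta)\big).
$$

*Then, with probability at least $1-\delta$, the following hold for all $h,h'\in\mathcal H$, all $r\ge1$, and all $j\ge0$:*

*(a) If one of $[h]_\mu$ and $[h]_{\hat\mu}$ is at most $r$, then the other is at most $4\Lambda r$.*

*(b) If $[h]_\mu\le r$ and $[h']_\mu\le r$, then $\big|(\mu-\hat\mu)|\varphi_j(h)-\varphi_j(h')|\big|\le\eta r\varepsilon_j$.*

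*Proof.* The class $\Psi_j=\{|\varphi_j(h)-\varphi_j(h')|/2:h,h'\in\mathcal H\}$ satisfies

$$
D(u,\Psi_j)\le2D(ut_j/2,\mathcal H)\le2(2/u)^{2\alpha}At_j^{-2\alpha}.
$$

For each $i,j\ge0$, apply Lemma 3 to $\Psi_j$ with $p=2^i\varepsilon_j$, accuracy $\eta/(32\Lambda^2)$, and failure probability $\delta e^{-(i+j+2)}$. Its hypothesis holds for large $K$, because $i+j+2\le c(\alpha)2^it_j^{-2\alpha}$. The failure probabilities sum to less than $\delta$, and we work on the event that no failure occurs.

Let $\nu=\mu+\hat\mu$. Suppose that $[h]_\nu\le\rho$ and $[h']_\nu\le\rho$, where $\rho\ge1$. By (3), the function $\varphi_j(h)-\varphi_j(h')$ vanishes outside a set of $\nu$-measure at most $2\Lambda\rho\varepsilon_j$. Choosing $i$ with $2\Lambda\rho\le2^i<4\Lambda\rho$ gives

$$
\big|(\mu-\hat\mu)|\varphi_j(h)-\varphi_j(h')|\big|\le\frac{\eta\rho\varepsilon_j}{4\Lambda}.
\tag{4}
$$

Now suppose that $\rho=[h]_\nu\ge1$, and let $j$ attain the maximum in its definition. The numbers $\mu|\varphi_j(h)|$ and $\hat\mu|\varphi_j(h)|$ have sum at least $\rho\varepsilon_j$. By (4) with $h'=0$, they differ by at most $\rho\varepsilon_j/2$. Each is therefore at least $\rho\varepsilon_j/4\ge\rho\varepsilon_{j+1}/(4\Lambda)$. By (3), both $[h]_\mu$ and $[h]_{\hat\mu}$ are at least $\rho/(4\Lambda)$.

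It follows that $[h]_\nu\le4\Lambda r$ whenever $r\ge1$ and one of $[h]_\mu$, $[h]_{\hat\mu}$ is at most $r$. This proves (a). Part (b) is then (4) with $\rho=4\Lambda r$. □

## 4. Analysis of the Regularized Estimate

Let $\mathcal X$ be a Polish space, $\mathcal F$ a class of measurable real functions on $\mathcal X$, and $J:\mathcal F\to[0,\infty)$ a penalty. Write $\mathcal B_R=\{f\in\mathcal F:J(f)\le R\}$. We assume throughout that each $\mathcal B_R$ has a countable subset whose pointwise sequential limits include all of $\mathcal B_R$.

**Assumption A1 (Exponential Mixing).** The process $Z_i=(X_i,Y_i)$ is stationary, and $\beta_k\le e^{1-k/\tau}$ for all $k\ge1$, where $\tau\ge1$.

**Assumption A2 (Capacity).** For some $C,\alpha>0$, we have $D(u,\mathcal B_R)\le C(R/u)^{2\alpha}$ for all $u,R>0$.

**Assumption A3 (Boundedness).** $|Y_i|\le1$ almost surely.

**Assumption A4 (Realizability).** A version of $m(x)=\mathbb E[Y_1\mid X_1=x]$ lies in $\mathcal F$.

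*Remark 1.* These are the assumptions of [1] after rescaling $Y$, with $\alpha>0$ in place of $0\le\alpha<1$. A bound $\beta_k\le\bar\beta_0e^{-\bar\beta_1k}$ implies A1 with $\tau=1\vee\big((1\vee\log\bar\beta_0)/\bar\beta_1\big)$. The space need not be convex, and the noise need not be a martingale difference sequence.

The main result is the following.

**Theorem 5.** *Let A1–A4 hold. Put $\bar n=n/\tau$, $R=1\vee J(m)$, and*

$$
\omega(t)=\frac{R^{2\alpha}}{\bar n\,t^{2+2\alpha}}.
$$

*There is an estimate $\hat m_n$ with values in $[-1,1]$, depending only on the data and on $(\mathcal F,J,C,\alpha,\tau)$, with the following property. If $\bar n\ge(2R)^{4\alpha}$, then with probability at least $1-\bar n^{-2}$,*

$$
\mu\{|\hat m_n-m|>t\}\le c\,\omega(t)\operatorname{Log}^{\ell}\frac1{\omega(t)}\qquad\text{for all }0<t\le1,
\tag{5}
$$

*where $\ell=2$ and $c$ depends only on $C$ and $\alpha$. For i.i.d. data there is an estimate satisfying the same statement with $\tau=\ell=1$.*

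We first construct the tests for a fixed radius $R\ge1$. Let $\mathcal G$ be a nonempty countable class of measurable $[-1,1]$-valued functions with $D(u,\mathcal G)\le C(R/u)^{2\alpha}$. Put $\mathcal H=\{f-g:f,g\in\mathcal G\}$ and $d_j=(R/t_j)^{2\alpha}$. Fix a block length $a\le n/4$ and $\delta\in(0,1)$. Let $(\varepsilon_j)$ be a positive sequence satisfying, for some $\Lambda\ge1$ and $\gamma,K>0$:

**(C1)** $\varepsilon_{j+1}\le\Lambda\varepsilon_j$ and $t_i\varepsilon_i\le\Lambda2^{-\gamma(j-i)}t_j\varepsilon_j$ for all $0\le i\le j$. *(regularity)*

**(C2)** $n\varepsilon_j\ge K\big(v(\varepsilon_j)t_j^{-2}+at_j^{-1}\big)\big(d_j\operatorname{Log}(1/\varepsilon_j)+\log(1/\delta)\big)$ for all $j\ge0$. *(sample size)*

Let $k_0$ be the least positive integer with $4\Lambda2^{-\gamma k_0}/(1-2^{-\gamma})\le1/4$, and set

$$
\eta=\frac{2^{-k_0}}{1152\Lambda^3},\qquad\kappa=\frac1{128\Lambda^2}.
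$$

Let $\mu_1$ and $\mu_2$ be the empirical measures of the covariates in the pilot and test blocks. Consider the pairs $(j,r)$ with $j\ge0$, $r\in\{1,2,4,\dots\}$, and $p:=r\varepsilon_j\le32\Lambda^2$. By (C2) there are finitely many. For each pair, let $\mathcal T_{j,r}$ be a smallest subset of

$$
\{\varphi_j(h):h\in\mathcal H,\ [h]_{\mu_1}\le r\}
$$

that covers this class in $L^1(\mu_1)$ with radius $\eta p$. All ties are broken by fixed enumerations. A function $f$ *passes the tests* if

$$
\Big|\frac1{Na}\sum_{b=N+1}^{2N}\sum_{i\in H_b}\big(Y_i-f(X_i)\big)\phi(X_i)\Big|<\kappa\,t_j\,p
\tag{6}
$$

for every such pair and every $\phi\in\mathcal T_{j,r}$.

**Proposition 6.** *Let $(Z_i)$ be stationary and satisfy A3. Suppose that (C1) and (C2) hold, with $K$ sufficiently large in terms of $C,\alpha,\Lambda,\gamma$. Then, with probability at least $1-3\delta-n\beta_a/a$:*

*(i) $m$ passes the tests.*

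*(ii) Any $f,g\in\mathcal G$ that pass the tests satisfy $\mu\{|f-g|>t_j\}\le4\Lambda\varepsilon_j$ for all $j\ge0$.*

*Proof.* The proof has four steps:

- Pass to independent blocks and compare $\mu$, $\mu_1$, and $\mu_2$. [Step 1]
- Show that $m$ passes the tests. [Step 2]
- Find a test adapted to a large difference $f-g$. [Step 3]
- Show that $f$ and $g$ cannot both pass it. [Step 4]

**Step 1.** By Lemma 1, at a cost of $n\beta_a/a$ we may assume that the blocks are independent. We have $D(u,\mathcal H)\le2\cdot4^\alpha C(R/u)^{2\alpha}$. Since $Na\ge n/8$, condition (C2) gives

$$
N\varepsilon_j\ge\frac K8\big(d_j\operatorname{Log}(1/\varepsilon_j)+\log(1/\delta)\big).
$$

For large $K$, the conclusions of Theorem 4 therefore hold for both $\mu_1$ and $\mu_2$, except on an event of probability at most $2\delta$.

**Step 2.** Condition on pilot blocks for which the conclusions of Theorem 4 hold, and fix a pair $(j,r)$. Each function in the class covered by $\mathcal T_{j,r}$ is nonzero on at most $\Lambda Nap$ pilot points. Lemma 2, with accuracy $\eta/\Lambda$ and $s=\min\{\Lambda Nap,Na\}$, gives

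$$
\log|\mathcal T_{j,r}|\le c\,d_j\operatorname{Log}(1/\varepsilon_j).
$$

By Theorem 4(a) and (3), every $\phi\in\mathcal T_{j,r}$ has $\mu\{\phi\ne0\}\le4\Lambda^2p$.

The sums of $(Y_i-m(X_i))\phi(X_i)$ over the test blocks are independent, centered, and bounded by $2a$. By (2), each has variance at most $64\Lambda^2apv(p)$. As in [5], we apply Bernstein's inequality to these sums, so that the block length does not multiply the variance term. The probability that $m$ violates (6) for a given $\phi$ is at most

$$
2\exp\Big(-\frac{c\,np}{v(p)t_j^{-2}+at_j^{-1}}\Big)\le2\exp\Big(-c\,Kr\big(d_j\operatorname{Log}(1/\varepsilon_j)+\log(1/\delta)\big)\Big).
$$

None of the constants $c$ in this step depends on $K$. Since $d_j\ge4^{\alpha j}$, a union bound over $\phi$, $r$, and $j$ gives a total of at most $\delta$ when $K$ is large. This proves (i).

**Step 3.** Let $f,g\in\mathcal G$ pass the tests, and put $h=f-g$. By Theorem 4(a), it suffices to prove that $[h]_{\mu_2}\le1$. Suppose instead that $\rho=[h]_{\mu_2}>1$, and let $j$ attain the maximum. Then

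$$
\mu_2\{|h|>t_j\}=\rho\varepsilon_j,\qquad\mu_2\{|h|>t_i\}\le\rho\varepsilon_i\quad\text{for all }i.
\tag{7}
$$

Two applications of Theorem 4(a) give $[h]_{\mu_1}\le16\Lambda^2\rho$. Choose a power of two $r$ with $16\Lambda^2\rho\le r<32\Lambda^2\rho$. Then $p=r\varepsilon_j<32\Lambda^2$, so $(j,r)$ is one of the pairs used in the tests.

There is thus a test $\phi=\varphi_j(h')$ with $[h']_{\mu_1}\le r$ and $\mu_1|\varphi_j(h)-\phi|\le\eta p$. Both $[h]_\mu$ and $[h']_\mu$ are at most $4\Lambda r$. Applying Theorem 4(b) to $\mu_1$ and then to $\mu_2$ gives

$$
\mu_2|\varphi_j(h)-\phi|\le\eta p+8\Lambda\eta p\le288\Lambda^3\eta\rho\varepsilon_j=\frac{2^{-k_0}\rho\varepsilon_j}4 .
\tag{8}
$$

**Step 4.** The product $h\varphi_j(h)$ is nonnegative, and it exceeds $t_j$ wherever $|h|>t_j$. Hence $\mu_2(h\varphi_j(h))\ge\rho t_j\varepsilon_j$.

To replace $\varphi_j(h)$ by $\phi$, split according to whether $|h|\le2^{k_0}t_j$. Using $|h|\le2$, then (7) and (8), and finally (C1) and the choice of $k_0$, we get

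$$
\mu_2\big(|h|\,|\varphi_j(h)-\phi|\big)\le\frac{\rho t_j\varepsilon_j}4+4\rho\sum_{0\le i\le j-k_0}t_i\varepsilon_i\le\frac{\rho t_j\varepsilon_j}2 .
$$

Therefore $\mu_2(h\phi)\ge\rho t_j\varepsilon_j/2>2\kappa t_jp$. On the other hand, applying (6) to $f$ and to $g$ gives $|\mu_2(h\phi)|<2\kappa t_jp$. This contradiction proves (ii). □

*Proof of Theorem 5.* We may assume that $\bar n$ exceeds a constant depending on $\alpha$, since otherwise (5) is trivial for large $c$.

*The estimate.* Let $\mathcal R$ be the set of powers of two $R'\ge1$ with $R'^{4\alpha}\le\bar n$. For each $R'\in\mathcal R$, take a countable subset of $\mathcal B_{R'}$ as described at the start of this section, and truncate its elements to $[-1,1]$ to obtain $\mathcal G_{R'}$. We choose these classes to be nested and ignore any that are empty. Construct the tests for each $\mathcal G_{R'}$, with the parameters specified below.

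Take the smallest $R'$ for which some element of $\mathcal G_{R'}$ passes the tests of *all* radii, and let $\hat m_n$ be the first such element. If there is none, put $\hat m_n=0$.

*The parameters.* Let $\delta=\bar n^{-3}$. Under A1 take $a=\lceil\tau(1+4\log\bar n)\rceil$, and for i.i.d. data take $a=1$. In both cases $a\le n/4$ and $n\beta_a/a\le\bar n^{-3}$. For the radius $R'$, put

$$
\omega_j=\frac{R'^{2\alpha}}{\bar n\,t_j^{2+2\alpha}},\qquad L_j=\operatorname{Log}(1/\omega_j),\qquad\varepsilon_j=c_1\omega_jL_j^{\ell},
$$

where $c_1\ge1$ is chosen below.

We have $\varepsilon_{j+1}\le4^{1+\alpha}\varepsilon_j$. Moreover, for $i\le j$,

$$
\frac{t_i\varepsilon_i}{t_j\varepsilon_j}\le2^{-(1+2\alpha)(j-i)}\big(1+(2+2\alpha)(j-i)\big)^2 .
$$

So (C1) holds with $\gamma=1$ and a $\Lambda$ that depends only on $\alpha$. This fixes $K$.

To check (C2), note that $R'^{2\alpha}\le\sqrt{\bar n}$ implies

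$$
\tfrac12\log\bar n\le L_j+(2+2\alpha)\log(1/t_j)\lesssim L_j\min\{t_j^{-1},t_j^{-2\alpha}\}.
\tag{9}
$$

Since $\varepsilon_j\ge\omega_j$, the last factor in (C2) is at most a constant times $d_jL_j$. Under A1, comparison with an integral gives $v(p)\le3\tau\operatorname{Log}(1/p)$, and (9) gives $a\lesssim\tau L_j/t_j$. For i.i.d. data, $v=a=1$. In both cases the product of the two factors in parentheses in (C2) is at most a constant times

$$
\tau L_j^{\ell-1}t_j^{-2}\cdot d_jL_j=n\,\omega_jL_j^{\ell}.
$$

This constant does not depend on $c_1$, so (C2) holds when $c_1$ is large.

*The bound.* The conclusions of Proposition 6 hold for all radii with probability at least $1-4|\mathcal R|\bar n^{-3}\ge1-\bar n^{-2}$. Choose $R^*\in\mathcal R$ with $R\le R^*<2R$, and choose $g_k\in\mathcal G_{R^*}$ converging pointwise to the truncation of $m$. This truncation equals $m$ almost everywhere.

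The tests are finitely many strict inequalities, so $g_k$ passes all of them for large $k$. It follows that $\hat m_n$ belongs to $\mathcal G_{R^*}$ and passes the tests of radius $R^*$. By Proposition 6(ii) and Fatou's lemma,

$$
\mu\{|\hat m_n-m|>t_j\}\le\liminf_k\mu\{|\hat m_n-g_k|>t_j\}\le4\Lambda\varepsilon_j,
$$

where $(\varepsilon_j)$ is the sequence for $R^*$. Rounding $t$ down to a level $t_j$ and replacing $R^*$ by $R$ changes only the constant. □

## 5. Lower Bounds

In this section $R=1$, so that $\omega(t)=1/(\bar nt^{2+2\alpha})$. The construction combines two familiar sources of difficulty: signals at unknown sparse locations [18, 19], and dependence that makes successive observations redundant (see, e.g., [20]). Under exponential mixing, a region of measure $w$ can repeat each observation about $\tau\log(1/w)$ times. The two effects multiply, and they can occur at all levels at once.

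Consider finitely many *types* $j$. Type $j$ has a weight $w_j>0$, a height $s_j\in(0,1]$, an integer duration $1\le k_j\le n$, and a number of groups $g_j\ge1$. Assume that $\sum_jw_j\le1/2$. Put

$$
y_j=\frac{nw_js_j^2}{k_jg_j},
$$

and let $M_j$ be the least integer $M\ge4$ with $M\log M\ge8y_j$. Then $M_j\lesssim1+y_j/\operatorname{Log}y_j$.

For each type, take $g_j$ groups of $M_j$ points, and take one further point $x_0$. All these points are distinct. A parameter $\theta$ selects one point in each group. The function $m_\theta$ equals $s_j$ at the selected points of type $j$, and it vanishes at the other points.

**Lemma 7.** *For each $\theta$ there is a stationary process with $|Y_i|\le1$, regression function $m_\theta$, and*

$$
\beta_k\le2\sum_{j:\,k_j>k}w_j .
$$

*It is i.i.d. if all $k_j=1$, and its covariate law $\mu$ does not depend on $\theta$. If $\theta$ is uniformly distributed, then every estimate satisfies*

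$$
\mathbb E\,\mu\{|\hat m_n-m_\theta|\ge s_j/2\}\ge\frac{w_j}{8M_j}\qquad\text{for every }j.
$$

*Proof.* Independently for each $i\in\mathbb Z$ and each type $j$, start an *episode* of type $j$ at time $i$ with probability $w_j/k_j$. It covers the times $i,\dots,i+k_j-1$. It carries an independent label $(X,Y)$, where $X$ is uniform on the points of type $j$ and $Y\in\{-1,1\}$ has conditional mean $m_\theta(X)$. If exactly one episode covers time $i$, let $Z_i$ be its label. Otherwise let $Z_i=(x_0,0)$.

The process is stationary, has regression function $m_\theta$, and is i.i.d. when all durations equal one. The law $\mu$ does not depend on $\theta$. Type $j$ is observed at a given time with probability at least $w_j(1-\sum_{j'}w_{j'})\ge w_j/2$. Each point of type $j$ therefore has mass at least $w_j/(2g_jM_j)$.

To bound $\beta_k$, delete all episodes that start at or before time $l$. The resulting process is independent of $(Z_i)_{i\le l}$. It agrees with $Z$ from time $l+k$ on, unless a deleted episode covers $l+k$. This has probability at most $\sum_{j:k_j>k}w_j$. Using this coupling once for the joint law and once for the law of the future gives the stated bound.

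Fix a group of type $j$. Reveal all other coordinates of $\theta$, together with the times and labels of all episodes that meet $\{1,\dots,n\}$. The expected number of these episodes located at a given point of the group is at most $2nw_j/(k_jg_jM_j)$. The Kullback–Leibler divergence of a sign with mean $s_j$ from a fair sign is at most $s_j^2$. Hence each of the $M_j$ alternatives has divergence at most $2y_j/M_j\le\frac14\log M_j$ from the law in which the group has no selected point.

By Fano's inequality and $M_j\ge4$, every rule misidentifies the selected point with probability at least $1/4$. An estimate whose error is below $s_j/2$ throughout the group identifies that point. So with probability at least $1/4$, some point of the group has error at least $s_j/2$. Summing over the $g_j$ groups finishes the proof. □

The extremal space is a weak $\ell^{2\alpha}$ space. On $\mathcal X=\mathbb N$, let

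$$
J_\alpha(f)=\sup_{t>0}\ t\,\big|\{x:|f(x)|\ge t\}\big|^{1/(2\alpha)},\qquad\mathcal F_\alpha=\{f:J_\alpha(f)<\infty\}.
$$

**Theorem 8.** *For every $\alpha>0$, the pair $(\mathcal F_\alpha,J_\alpha)$ satisfies A2 with a constant $C$ depending only on $\alpha$. Moreover, there are $c,\bar t,n_0>0$, depending only on $\alpha$, with the following property. For all $\tau\ge1$ and $n\ge n_0\tau$ there is a finite family of processes satisfying A1, A3, A4, and $J_\alpha(m)\le1$ such that, for a uniformly chosen member, every estimate satisfies*

$$
\mathbb E\,\mu\{|\hat m_n-m|>t\}\ge c\min\Big\{1,\ \omega(t)\operatorname{Log}^{\ell}\frac1{\omega(t)}\Big\}\qquad\text{for all }0<t\le\bar t,
$$

*with $\ell=2$. The same holds for a family of i.i.d. processes with $\tau=\ell=1$.*

*Proof.* The entropy bound is proved in the appendix. Put $t_*=\bar n^{-1/(2+2\alpha)}$, $\bar s=(1-4^{-\alpha})^{1/(2\alpha)}$, and $\bar t=\bar s/4$. Use the types $j\ge0$ with $2^jt_*\le\bar s$, and set

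$$
s_j=2^jt_*,\qquad g_j=\lfloor(1-4^{-\alpha})s_j^{-2\alpha}\rfloor\ge1,\qquad w_j=2^{-j-2}.
$$

Since $\sum_{i\ge j}g_i\le s_j^{-2\alpha}$, we have $J_\alpha(m_\theta)\le1$.

Take $k_j=1$ in the independent case, and $k_j=\lceil\tau(j+1)/2\rceil$ in the mixing case. For large $n_0$ there is at least one type, and all $k_j\le n$. In the mixing case, $k_j>k$ implies $j+1>2k/\tau$. Lemma 7 then gives $\beta_k\le2\cdot2^{-2k/\tau}\le e^{1-k/\tau}$.

In both cases $\omega(s_j)=2^{-(2+2\alpha)j}$ and

$$
y_j\asymp\frac{2^{(1+2\alpha)j}}{(j+1)^{\ell-1}}\gtrsim1,\qquad\operatorname{Log}y_j\asymp j+1\asymp\operatorname{Log}\frac1{\omega(s_j)}.
$$

Consequently,

$$
\frac{w_j}{M_j}\gtrsim\frac{w_j\operatorname{Log}y_j}{y_j}\asymp\omega(s_j)\operatorname{Log}^{\ell}\frac1{\omega(s_j)}.
$$

Given $t\le\bar t$, apply Lemma 7 with the least $j$ such that $s_j>2t$. Such a type exists because the largest height exceeds $\bar s/2$. If $j=0$, the bound is a positive constant. Otherwise $2t<s_j\le4t$, so that $\omega(s_j)\asymp\omega(t)$. □

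**Corollary 9 (Minimax Rates in $L^q$).** *Let $1\le q<\infty$, and let $\tau$ and $\ell$ be as in Theorem 5. Define*

$$
\mathfrak r_q=\begin{cases}\bar n^{-q/(2+2\alpha)}&\text{if }q<2+2\alpha,\\ \bar n^{-1}\log^{\ell+1}\bar n&\text{if }q=2+2\alpha,\\ \bar n^{-1}\log^{\ell}\bar n&\text{if }q>2+2\alpha.\end{cases}
$$

*Suppose that $\bar n$ exceeds a constant depending on $\alpha$. Under A1–A4 with $J(m)\le1$, the estimate of Theorem 5 satisfies $\mathbb E\|\hat m_n-m\|_{L^q(\mu)}^q\lesssim\mathfrak r_q$. For $(\mathcal F_\alpha,J_\alpha)$, every estimate has risk $\gtrsim\mathfrak r_q$ on some process satisfying these assumptions, which is i.i.d. when $\ell=1$. The constants depend only on $C$, $\alpha$, and $q$.*

*Proof.* Use $\mu|h|^q=\int_0^\infty qt^{q-1}\mu\{|h|>t\}\,dt$. In the upper bound $|h|\le2$, and the exceptional event contributes at most $2^q\bar n^{-2}$. In the lower bound the same family serves for all $t$. After substituting $t=t_*s$, both theorems give an expression of order

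$$
t_*^q\Big(1+\int_1^{c/t_*}s^{q-3-2\alpha}(1+\log s)^{\ell}\,ds\Big)\asymp\mathfrak r_q .\qquad\square
$$

*Remark 2.* The logarithms are sharp for the worst space, and particular spaces may need fewer. The powers of $\bar n$ and $t$ are also sharp for the Sobolev space $W^{\sigma,2}([0,1]^d)$ with its usual norm, where $\sigma>d/2$ and $\alpha=d/(2\sigma)$. For small $s$, its unit ball contains every sum of bumps chosen from about $s^{-2\alpha}$ disjoint bumps of height $s$. Use one type, with $s=4t$, $k=\lceil\tau\rceil$, and $w$ a small multiple of $\min\{1,\omega(t)\}$. Then $M=4$, and Lemma 7 gives the lower bound $c\min\{1,\omega(t)\}$.

*Remark 3.* The results also apply to polynomial mixing. Suppose that $J(m)\le1$ and $\beta_k\le k^{-b}$ with $b\ge1+2\alpha$, and put $\omega(t)=1/(nt^{2+2\alpha})$. Fix $\delta$, take $n$ large, and let $a=\lceil(n/\delta)^{1/(b+1)}\rceil$. With constants that may depend on $b$ and $\delta$, we have $v(p)\lesssim1+p^{-1/b}$ and $at^{-1-2\alpha}/n\lesssim\omega(t)^{b/(b+1)}$. Hence a large multiple of $(\omega^{b/(b+1)}+\omega)\operatorname{Log}(1/\omega)$, evaluated at $t_j$, satisfies (C1) with $\gamma=\alpha$, and (C2). With probability at least $1-4\delta$, Proposition 6 gives the tail bound

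$$
c\,\omega(t)^{b/(b+1)}\operatorname{Log}\frac1{\omega(t)}\qquad\text{for all }t\le1\text{ with }\omega(t)\le1 .
$$

For $\mathcal F_\alpha$ and each $t\le\bar t$, this power is optimal. Use one type with $s=4t$, $g=\lfloor s^{-2\alpha}\rfloor$, $w=\omega^{b/(b+1)}/2$, and $k=\lceil\omega^{-1/(b+1)}\rceil$. Then $y\lesssim1$, and Lemma 7 gives the lower bound $c\,\omega^{b/(b+1)}$.

Our last result explains why the estimate had to be changed. It is a distribution-free instance of the known weakness of linear estimates [7, 8].

**Proposition 10.** *Let $0<\alpha<1$. The Hilbert space on $\mathbb N$ with $J^2(f)=\sum_xx^{1/\alpha-1}f(x)^2$ satisfies A2. Let $\tilde m_\lambda$ minimize $n^{-1}\sum_i(Y_i-f(X_i))^2+\lambda J^2(f)$. For every $q\ge2$, every $n$, and every deterministic $\lambda>0$, there are i.i.d. data with $|Y_i|\le1$ and $J(m)\le1$ for which*

$$
\mathbb E\|\tilde m_\lambda-m\|_{L^q(\mu)}^q\ge c(q)\,n^{-q/(2+\alpha q)}.
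$$

*For $2<q<2/(1-\alpha)$, this exceeds the rate of Corollary 9 by a power of $n$.*

*Proof.* If $|f|\ge t$ at $k$ points, then $J^2(f)\ge\alpha t^2k^{1/\alpha}$. Thus $J_\alpha\le\alpha^{-1/2}J$, and A2 follows from Theorem 8. With $n_x$ the number of visits to $x$,

$$
\tilde m_\lambda(x)=\frac{\sum_{i:X_i=x}Y_i}{n_x+n\lambda x^{1/\alpha-1}} .
$$

This lies in $[-1,1]$, so truncation would not change it. Put $\lambda_0=n^{-q/(2+\alpha q)}$.

Suppose that $\lambda\ge\lambda_0$. Give the point $1$ mass $\min\{\lambda,1\}$, put the remaining mass at $2$, and let $Y=m(X)=\mathbf 1\{X=1\}$. With probability at least $1/2$ we have $n_1\le2n\lambda$, and then $\tilde m_\lambda(1)\le2/3$. The risk is at least $3^{-q}\lambda_0/2$.

Suppose that $\lambda<\lambda_0$. Let $\mu$ be uniform on the first $M=\min\{\lfloor\lambda^{-\alpha}\rfloor,n\}$ points, and let $Y$ be an independent fair sign. Put $z=n/M\ge1$, so that $n\lambda x^{1/\alpha-1}\le z$ for $x\le M$. If $B$ is binomial with parameters $n-1$ and $1/M$, Jensen's inequality gives

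$$
\mathbb E\,\tilde m_\lambda(x)^2\ge\mathbb E\frac{n_x}{(n_x+z)^2}=z\,\mathbb E\frac1{(1+B+z)^2}\ge\frac1{9z}.
$$

The risk is therefore at least $(M/(9n))^{q/2}\ge(\lambda_0^{-\alpha}/(18n))^{q/2}=18^{-q/2}\lambda_0$. □

In the first example, the coefficient $\lambda=n^{-1/(1+\alpha)}$ of [1] leaves an error of at least $1/3$ on a set of measure $n^{-1/(1+\alpha)}$, with probability at least $1/2$. Theorem 5 reduces this measure to $O(n^{-1}\log n)$.

## 6. Conclusions

For bounded, realizable regression, a polynomial bound on the uniform entropy controls the whole distribution of the pointwise error. In the worst case over function spaces, Theorems 5 and 8 identify its tail up to constants, for both independent and exponentially β-mixing data. The two settings differ by a rescaling of the sample size and by one factor of $\operatorname{Log}(1/\omega(t))$. That factor is bounded at the typical error level and grows to $\log(n/\tau)$ for errors of constant size.

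Several questions remain. Under polynomial mixing our bounds differ by a logarithm and require $b\ge1+2\alpha$. The estimate adapts to $J(m)$, but we have not shown that it can also adapt to $\tau$ and $\alpha$. It would also be useful to know for which spaces the tests (6) can be replaced by an efficiently computable family.

## Appendix A.

We prove the entropy bound used in Theorem 8 and state the inequality used in Lemma 2.

*Proof that $(\mathcal F_\alpha,J_\alpha)$ satisfies A2.* By homogeneity we may take $R=1$. Functions in $\mathcal B_1$ are bounded by one, so a single ball suffices at any radius of at least one. It is therefore enough to prove that $D(3u,\mathcal B_1)\le c(\alpha)u^{-2\alpha}$ for $0<u<1$.

Let $\nu$ be an empirical measure. Since $J_\alpha$ is invariant under permutations, we may assume that $\nu(\{x\})$ is nonincreasing in $x$, and hence at most $1/x$. Put $P=\lceil u^{-2\alpha}\rceil$, $A_0=\{1,\dots,P\}$, and $A_k=\{2^{k-1}P+1,\dots,2^kP\}$ for $k\ge1$.

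On $A_k$, round $f\in\mathcal B_1$ toward zero to an integer multiple $z(x)u_k$ of $u_k=2^{k/4}u$. The rounding error is at most $\min\{|f|,u_k\}$. It can exceed $u$ only when $k\ge1$, and then at no more than $P$ points of $A_k$, each of mass at most $2^{1-k}/P$. The squared $L^2(\nu)$ error is thus at most

$$
u^2+\sum_{k\ge1}2^{1-k}u_k^2\le9u^2 .
$$

It remains to count the rounded functions. For $l\ge1$, at most $(lu_k)^{-2\alpha}$ points of $A_k$ have $|z|\ge l$. Therefore

$$
\sum_{x\in A_k}\log(1+|z(x)|)\le S_k:=u_k^{-2\alpha}\sum_{l\ge1}l^{-1-2\alpha}.
$$

For any $\lambda\ge2$, the number of integer vectors on $A_k$ with this property is at most

$$
e^{\lambda S_k}\Big(\sum_{z\in\mathbb Z}(1+|z|)^{-\lambda}\Big)^{|A_k|}\le\exp\big(\lambda S_k+6\cdot2^{-\lambda}|A_k|\big).
$$

Take $\lambda=2+2k$. The logarithm of the total number of rounded functions is at most

$$
\sum_{k\ge0}\big((2+2k)S_k+2^{1-k}P\big)\le c(\alpha)u^{-2\alpha}.\qquad\square
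$$

**Lemma 11** (Pollard's inequality; a consequence of Györfi et al. [21, Theorem 9.1]). *Let $U_1,\dots,U_k$ be i.i.d., and let $\mathcal G$ be a finite class of measurable $[0,B]$-valued functions. For every $\varepsilon>0$,*

$$
\mathbb P\Big\{\max_{g\in\mathcal G}\Big|\frac1k\sum_{i=1}^kg(U_i)-\mathbb Eg(U_1)\Big|>\varepsilon\Big\}\le8\exp\Big(D(\varepsilon/16,\mathcal G)-\frac{k\varepsilon^2}{128B^2}\Big).
$$

## References

[1] A.-m. Farahmand, Cs. Szepesvári, Regularized Least-Squares Regression: Learning from a β-mixing Sequence, Journal of Statistical Planning and Inference 142 (2012) 493–505.

[2] R. Munos, Cs. Szepesvári, Finite-Time Bounds for Fitted Value Iteration, Journal of Machine Learning Research 9 (2008) 815–857.

[3] A. Rakhlin, K. Sridharan, A. B. Tsybakov, Empirical Entropy, Minimax Regret and Minimax Risk, Bernoulli 23 (2017) 789–824.

[4] D. Barrera, E. Gobet, Generalization Bounds for Nonparametric Regression with β-mixing Samples, arXiv:2108.00997, 2021.

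[5] I. Ziemann, S. Tu, G. J. Pappas, N. Matni, Sharp Rates in Dependent Learning Theory: Avoiding Sample Size Deflation for the Square Loss, arXiv:2402.05928, 2024.

[6] N. Deb, D. Mukherjee, Trade-off Between Dependence and Complexity for Nonparametric Learning: An Empirical Process Approach, arXiv:2401.08978, 2024.

[7] A. Nemirovski, Topics in Non-parametric Statistics, in: Lectures on Probability Theory and Statistics (Saint-Flour, 1998), Lecture Notes in Mathematics 1738, Springer, 2000.

[8] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian, D. Picard, Wavelet Shrinkage: Asymptopia?, Journal of the Royal Statistical Society B 57 (1995) 301–369.

[9] M. J. Kearns, R. E. Schapire, Efficient Distribution-Free Learning of Probabilistic Concepts, Journal of Computer and System Sciences 48 (1994) 464–497.

[10] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler, Scale-Sensitive Dimensions, Uniform Convergence, and Learnability, Journal of the ACM 44 (1997) 615–631.

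[11] H. U. Simon, General Bounds on the Number of Examples Needed for Learning Probabilistic Concepts, Journal of Computer and System Sciences 52 (1996) 239–254.

[12] P. Amortila, T. Cao, A. Krishnamurthy, Mitigating Covariate Shift in Misspecified Regression with Applications to Reinforcement Learning, in: Conference on Learning Theory, 2024.

[13] M. Rudelson, R. Vershynin, Combinatorics of Random Processes and Sections of Convex Bodies, Annals of Mathematics 164 (2006) 603–648.

[14] Y. G. Yatracos, Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy, The Annals of Statistics 13 (1985) 768–774.

[15] B. Yu, Rates of Convergence for Empirical Processes of Stationary Mixing Sequences, The Annals of Probability 22 (1994) 94–116.

[16] D. Haussler, Sphere Packing Numbers for Subsets of the Boolean n-Cube with Bounded Vapnik–Chervonenkis Dimension, Journal of Combinatorial Theory A 69 (1995) 217–232.

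[17] T. Holenstein, Parallel Repetition: Simplification and the No-Signaling Case, Theory of Computing 5 (2009) 141–172.

[18] D. L. Donoho, I. M. Johnstone, Minimax Risk over $\ell_p$-Balls for $\ell_q$-Error, Probability Theory and Related Fields 99 (1994) 277–303.

[19] P. Massart, É. Nédélec, Risk Bounds for Statistical Learning, The Annals of Statistics 34 (2006) 2326–2366.

[20] D. Nagaraj, X. Wu, G. Bresler, P. Jain, P. Netrapalli, Least Squares Regression with Markovian Data: Fundamental Limits and Algorithms, in: Advances in Neural Information Processing Systems 33, 2020.

[21] L. Györfi, M. Kohler, A. Krzyżak, H. Walk, A Distribution-Free Theory of Nonparametric Regression, Springer, New York, 2002.
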